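# Sublinear Algorithms for Clustering Problems That Have No Coresets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study clustering problems in which $n$ points are fitted by a union of a constant number $j$ of shapes. Coresets, the usual route to fast algorithms, do not exist for unions as simple as two planes or two segments. Our main result is that constant-size $L_\infty$ coresets for a *single* shape are nevertheless enough. For any family that has them, and any $\delta>0$, we give a data structure of size $O(n^{1+\delta})$ with $O(n^\delta)$ amortized update time. It estimates the cost of any union of $j$ shapes within $1\pm\varepsilon$ in $O(n^\delta+\varepsilon^{-2}\log n)$ expected time. The construction uses no geometry and accesses the family only through tests on a constant number of points.

From this structure we obtain a fully dynamic algorithm for projective clustering of arbitrary real points in $\mathbb R^m$. For constant $j$, $k$ and $\varepsilon$, an update takes $O(mn^\delta)$ amortized time. At any moment, $j$ $k$-flats whose cost is within $1+\varepsilon$ of optimal can be found in $O(mn^\delta)$ expected time.

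## 1 Introduction

In shape fitting we have a family $\mathcal F$ of shapes, and a number $\operatorname{dist}(p,F)\ge0$ for every point $p$ and shape $F$. The associated clustering problem fits a finite set $P$ by a tuple $\mathbf F=(F_1,\dots,F_j)\in\mathcal F^j$. We write

$$\operatorname{dist}(p,\mathbf F)=\min_i\operatorname{dist}(p,F_i),\qquad \operatorname{cost}_g(P,\mathbf F)=\sum_{p\in P}g(\operatorname{dist}(p,\mathbf F)).$$

The function $g$ is required to be *admissible*: it is non-decreasing, $g(0)=0$, and $g(2x)\le\kappa g(x)$ for a constant $\kappa$. This covers sums of distances, sums of squares, and truncated losses. Two examples, both with Euclidean distance, will guide us.

1. In *$(j,k)$ projective clustering*, the shapes are the $k$-flats of $\mathbb R^m$, and $m$ is part of the input.
2. In *segment clustering*, the shapes are segments. Polygonal curves with $j$ edges are special tuples.

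An *$L_\infty$ coreset* of $P$ is a subset that approximately preserves the largest distance to every shape. An *$L_1$ coreset* is a weighted subset that approximately preserves every sum of distances. Small coresets for tuples provide two services. A proposed clustering can be evaluated without reading $P$, and a good clustering can be recomputed quickly as $P$ changes. We ask whether these services remain available when tuples have no small coresets.

We work on a real RAM that can draw random reals, take logarithms, and find roots of polynomials of constant degree.

**1.1 Previous Work.** Varadarajan and Xiao [23] showed that small $L_\infty$ coresets imply small total sensitivity in the sense of Langberg and Schulman [19]. After a discretization, this gives small $L_1$ coresets. To apply their connection to clustering, one needs $L_\infty$ coresets for whole tuples.

For flats and polynomially bounded integer points, such coresets were found by Edwards and Varadarajan [13]. They led in [23] to a near-linear approximation scheme. The later constructions for general $j$ and $k$ in [24, 15, 22] also assume bounded integer coordinates.

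Some assumption is needed, since Har-Peled [17] proved that pairs of planes in $\mathbb R^3$ have no sublinear coresets. For segments, even integrality does not help. If $P\subseteq\{1,\dots,2n\}$, the pair $[0,a-1]$, $[a+1,2n+1]$ has positive cost exactly when $a\in P$. Any structure that approximates costs must therefore use $\Omega(n)$ bits. Without coresets, the general tool for examining a query shape is semialgebraic range searching. In fixed dimension $m$, it takes about $n^{1-1/m}$ time per query with near-linear space [2].

For projective clustering of real points, the approximation schemes of [10, 11] have an exponent of $n$ that grows with $j$, $k$ and $1/\varepsilon$. Faster algorithms use extra flats [14] or discard a fraction of the points [12]. A near-linear algorithm was asked for in [23], and Bentert et al. [5] ask for any fixed-parameter approximation for sums of squares. We know of no earlier sublinear bound for the dynamic problem on real points with general $j$ and $k$.

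**1.2 Our Results and Techniques.** Our first result (Theorem 4.1) applies to every family with constant-size $L_\infty$ coresets for one shape, at any constant distortion. It stores $P$ in $O(n^{1+\delta})$ space, with $O(n^\delta)$ amortized update time. Given any $j$-tuple, it estimates the cost in $O(n^\delta+\varepsilon^{-2}\log n)$ expected time. It also samples points exactly in proportion to their costs.

No bound on coordinates or on VC dimension is assumed, and the operations may depend on earlier answers. The result covers flats, segments and circles. As a by-product we obtain a Zarankiewicz-type theorem for intersections of graphs without large induced matchings (Theorem 4.2).

Sensitivity sampling uses one upper bound per point for all queries. We let the bounds depend on the query, but keep them constant on a few precomputed sets. Their expected total is then $O(\log n)$ times the cost, the same factor as in [23].

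The precomputed sets form a tree. Going down the tree either shrinks the point set or records a *pivot*, a point known to be close to one shape of the query. Pivots for flats appear in [13, 22], where points are grouped by distance to the span of the earlier pivots. We replace that distance by an order defined from coresets alone, and we bound the number of pivots by the coreset size.

Our second result (Theorem 5.1) is the dynamic algorithm for projective clustering, for any fixed integer power of the distance. It sees $P$ only through samples. The main step merges several solutions into one that is poor only at points where nearly all of them are poor. Inserting the points one at a time gives, in particular, a static scheme with expected running time $O(mn^{1+\delta})$.

**Organization of the article.** Section 2 states our hypothesis and verifies it for the examples. Section 3 constructs the tree. Section 4 derives the sampling and estimation procedures, and Section 5 applies them to projective clustering.

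## 2 Preliminaries: Domination and Tame Families

For a finite set $T$, let $\operatorname{far}(T,F)=\max_{t\in T}\operatorname{dist}(t,F)$, with value $0$ if $T$ is empty. We say that $T$ *$\lambda$-dominates* $p$ if

$$\operatorname{dist}(p,F)\le\lambda\operatorname{far}(T,F)\qquad\text{for all }F\in\mathcal F.$$

Enlarging $T$ preserves domination. If $T$ $\lambda$-dominates every point of $T'$, and $T'$ $\lambda'$-dominates $p$, then $T$ $\lambda\lambda'$-dominates $p$.

The family $\mathcal F$ is *tame* if there are integer constants $c\ge1$ and $\alpha\ge2$ such that every finite set $A$ has a subset of at most $c$ points that $\alpha$-dominates each point of $A$. We call such a subset a *coreset* of $A$. Tameness is an approximate form of finite breadth; compare [8].

In Sections 3 and 4, two operations count as one step each: evaluating $\operatorname{dist}(p,F)$ or $g$, and testing domination by a set of constant size.

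**LEMMA 2.1.** *The flats of dimension at most $k$ in $\mathbb R^m$ form a tame family with $c=k+2$ and $\alpha=2(k+2)$. The segments form one with $c=3$ and $\alpha=4$. In both cases, distance evaluations and domination tests take $O(m)$ time.*

*Proof.* Let $s=\min(k+1,\dim\operatorname{aff}A)$, and let $Q\subseteq A$ be the vertex set of an $s$-simplex of maximum volume. Fix a flat $F$ and put $\rho=\operatorname{far}(Q,F)$. For $p\in A$, let $\bar p$ be its projection on $\operatorname{aff}Q$. Projection does not increase volume, so the barycentric coordinates of $\bar p$ have absolute value at most $1$. Hence $\operatorname{dist}(\bar p,F)\le(k+2)\rho$. If $s\le k$, then $p=\bar p$ and we are done.

Otherwise the projections of the vertices $q_0,\dots,q_{k+1}$ on $F$ have an affine dependence $(\mu_a)$. After scaling and renumbering, $\mu_0=1=\max_a|\mu_a|$. The distance from $q_0$ to the affine hull of the other vertices is then at most $\|\sum_a\mu_aq_a\|\le(k+2)\rho$. By maximality, $p$ is no farther than $q_0$ from that hull. So $\|p-\bar p\|\le(k+2)\rho$.

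For segments, take a diametral pair $a,b$ and a point $e$ farthest from the segment $ab$. Let $\rho=\operatorname{far}(\{a,b,e\},F)$. The distance from $e$ to $ab$ is the smallest height of the triangle $abe$, which is at most $3\rho$ by the previous paragraph. By convexity, all of $ab$ is within $\rho$ of $F$.

Finally, the points in a domination test span a flat of constant dimension. Any shape can be rotated about that flat into a fixed space of constant dimension. After an $O(m)$-time change of coordinates, the test is a sentence of constant size over the reals, which is decidable in constant time [4]. □

Circles in the plane are also tame. Their constant-size $L_\infty$ coresets [1] are the ones used in [23].

## 3 $L_\infty$ Coresets to Query-Dependent Sensitivity

This section proves the following lemma.

**LEMMA 3.1.** *Let $\mathcal F$ be tame, and let $j$ and $\delta>0$ be constants. A set $P$ of $n$ points can be stored using $O(n^{1+\delta})$ space and preprocessing time, and $O(n^\delta)$ amortized time per insertion or deletion, so that the following holds after any fixed sequence of updates.*

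*Given $\mathbf F\in\mathcal F^j$, the structure reports, in $O(n^\delta)$ expected time, pointers to disjoint stored arrays $Z$ that cover $P$. The arrays may also contain deleted points. With each array it reports a number $b_Z\ge\max_{p\in Z}\operatorname{dist}(p,\mathbf F)$. For every admissible $g$,*

$$\mathbb E\sum_Z|Z|\,g(b_Z)=O(\log n)\cdot\operatorname{cost}_g(P,\mathbf F).\tag{3.1}$$

We first describe a tree that supports deletions only. It depends on a large constant $r$, chosen below.

**3.1 Building the tree.** A node consists of a set $A\subseteq P$ and sets $X_1,\dots,X_j$ of pivots. It satisfies the following invariant:

$$\text{no }x\in X_i\text{ is }\alpha\text{-dominated by }(X_i\setminus\{x\})\cup A.\tag{3.2}$$

A coreset of $X_i$ must then be all of $X_i$, so $|X_i|\le c$. The root has $A=P$ and no pivots. A node with $|A|\le r$ is a leaf.

At any other node we draw two independent samples $R$ and $R'$, each consisting of $r$ independent uniform points of $A$. Let $\mathcal T$ be the collection of subsets of $R$ with at most $c$ points. Put $N=(r+1)^c$, so that $|\mathcal T|\le N$.

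For $p\in A$, $i\le j$ and $T\in\mathcal T$, the *level* $\ell_{i,T}(p)$ is the least $h\in\{0,\dots,N+1\}$ such that $X_i\cup T$ $\alpha^h$-dominates $p$. If there is no such $h$, the level is $N+2$. The *heights* of $p$ are

$$u_i(p)=\sum_{T\in\mathcal T}\ell_{i,T}(p),\qquad i=1,\dots,j.$$

A *cell* is a maximal set of points of $A$ that agree in all their levels. There are $O(1)$ cells, and we store each in an array.

Let $2^w$ be the least power of two exceeding $N(N+2)$. As in a range tree, a *box* is a product of $j$ dyadic subintervals of $\{0,\dots,2^w-1\}$. Put

$$B=(w+1)^j=O(\log^jr).$$

Each height vector lies in $B$ boxes. Each orthant $\{u:u_i>t_i\text{ for all }i\}$ is a disjoint union of at most $B$ boxes.

The node has two kinds of children.

- *Chunk children.* For each box, split the points whose height vectors lie in it into as few groups as possible of size at most $\lceil|A|/r\rceil$. Each group forms a child, with the same pivots.
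- *Pivot children.* Let $Z$ be a cell, $i\le j$ and $q\in R'$. If $\ell_{i,T}(q)\ge\ell_{i,T}(Z)+2$ for some $T\in\mathcal T$, there is a child $(Z,i,q)$. Its point set is $Z$, and $q$ is added to $X_i$.

We check (3.2). The old pivots still satisfy it, because the child's points and any new pivot belong to $A$. For a new pivot $q$, let $h=\ell_{i,T}(Z)\le N$. The set $X_i\cup T$ $\alpha^h$-dominates every point of $X_i\cup Z$, but it does not $\alpha^{h+1}$-dominate $q$. Hence $X_i\cup Z$ does not $\alpha$-dominate $q$, as required.

A path from the root therefore has at most $D=jc$ pivot steps. It has at most $H=\lceil\log_rn\rceil$ chunk steps. The two kinds of steps can be arranged in fewer than $2^{H+D+1}$ patterns.

Put $B'=B+j(c+1)+1$, and choose $r$ so large that $2B'\le r^\delta$. Let the constant $K\ge1$ bound the number of pivot children of a node. A point belongs to at most $B$ chunk children of any node. The number of nodes containing it is thus at most

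$$2^{H+D+1}K^D(B')^H=O(n^\delta).\tag{3.3}$$

Each node takes $O(|A|)$ time and space, which gives $O(n^{1+\delta})$ in total.

A deleted point is marked *dead*, and the other points are *live*. As soon as more than $|A|/r$ points of a node are dead, we rebuild that node and its subtree from its live points. The rebuilt node keeps its pivots and uses fresh samples. Both (3.2) and (3.3) remain valid.

The times at which a node is rebuilt do not depend on its own samples. Consequently, given the samples of its proper ancestors, $R$ and $R'$ are still independent uniform samples of its stored set $A$.

**3.2 Answering a query.** The *color* of a live point $p$ is the least $i$ with $\operatorname{dist}(p,F_i)=\operatorname{dist}(p,\mathbf F)$. We begin by visiting the root. At a leaf we report each live point separately, with its exact distance. At any other node we do the following.

1. For each $i$, find by exhaustive search a coreset $T_i\in\mathcal T$ of the live points of color $i$ in $R$. Call $p\in A$ *$i$-near* if $\ell_{i,T_i}(p)\le2$.
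2. Let $q_i$ be an $i$-near point of $R'$ that maximizes $u_i$, and put $t_i=u_i(q_i)$. If there is no such point, put $t_i=-1$.
3. For each cell $Z$ with $u_i(Z)\le t_i$ for some $i$, take the least such $i$. If the child $(Z,i,q_i)$ exists, visit it. Otherwise report $Z$ with
$$b_Z=\alpha^{N+1}\operatorname{far}(X_i\cup T_i,F_i).$$
4. The remaining points form the set $U=\{p\in A:u_i(p)>t_i\text{ for all }i\}$. Split this orthant into at most $B$ boxes, and visit their chunk children.

The reported sets are disjoint and cover the live points. Three things remain to be shown.

*The bounds are valid.* Suppose $Z$ is reported in step 3. Then $\ell_{i,T}(q_i)-\ell_{i,T}(Z)\le1$ for every $T$. Since $u_i(Z)\le u_i(q_i)$,

$$\ell_{i,T_i}(Z)\le\ell_{i,T_i}(q_i)+\sum_{T\ne T_i}\bigl(\ell_{i,T}(q_i)-\ell_{i,T}(Z)\bigr)\le2+(N-1).$$

So $X_i\cup T_i$ $\alpha^{N+1}$-dominates every point of $Z$.

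*Few nodes are visited.* Consider a visited internal node, and condition on the samples of its proper ancestors. Let $p$ be one more independent uniform point of $A$. If $p\in U$, then one of three events occurs.

(a) The point $p$ is dead. This has probability at most $1/r$.

(b) The point $p$ is live but is not $i$-near for any $i$. We use the symmetry argument of [9, 16]. Fix a choice of coreset for every finite set, and consider the $r+1$ draws formed by $R$ and $p$. Call a draw *essential* if its point is live, is drawn only once, and lies in the chosen coreset of the live drawn points of its color. At most $jc$ draws are essential, so $p$ is essential with probability at most $jc/(r+1)$. If $p$ is live, has color $i$, and is not essential, then it is $\alpha$-dominated by the live points of color $i$ in $R$. It is then $\alpha^2$-dominated by $T_i$, and so is $i$-near. Thus (b) has probability at most $jc/(r+1)$.

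(c) For some $i$, the point $p$ is $i$-near and has larger $u_i$ than every $i$-near point of $R'$. Nearness and heights are determined by $R$. By symmetry between $p$ and the draws of $R'$, this has probability at most $j/(r+1)$.

It follows that $\mathbb E|U|\le(1+jc+j)|A|/r$. Step 4 visits at most $B+r|U|/|A|$ children, which is at most $B'$ in expectation. Counting by patterns again, (3.3) bounds the expected number of visited nodes. Each visit takes constant time.

*The bounds have a small sum.* For a visited internal node $v$, let $\rho_v$ be the largest distance to $\mathbf F$ of a live point in its sample $R$, or $0$ if there is none. At this node,

$$\operatorname{far}(T_i,F_i)\le\rho_v,\qquad \operatorname{dist}(q_i,F_i)\le\alpha^2\operatorname{far}(X_i\cup T_i,F_i).$$

At most $c$ pivots enter $X_i$ along a path. A set reported in step 3 therefore has $b_Z\le\alpha^{N+1+2c}\max_v\rho_v$, where $v$ ranges over the path from the root to the reporting node. Admissibility gives $g(b_Z)=O(\sum_vg(\rho_v))$.

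The sets reported in the subtree of $v$ are disjoint subsets of its point set $A_v$. Adding the contribution of the leaves, we get

$$\sum_Z|Z|\,g(b_Z)\le\operatorname{cost}_g(P,\mathbf F)+O(1)\sum_{v\text{ visited, internal}}|A_v|\,g(\rho_v).$$

Given the samples of the proper ancestors of $v$, the expectation of $|A_v|g(\rho_v)$ is at most $r$ times the cost of the live points of $A_v$. Visited nodes of equal depth have disjoint point sets, and the depth is $O(\log n)$. This proves (3.1).

**3.3 Updates.** Rebuilding a node and its subtree takes $O(|A|n^\delta)$ time. We charge this to the more than $|A|/r$ deletions that caused it. A deletion is charged by $O(n^\delta)$ nodes, so its amortized cost is $O(n^{2\delta})$.

For insertions we use the logarithmic method [6]. We keep $O(\log n)$ trees on disjoint sets and merge them as in a binary counter. A query is put to every tree, and (3.1) adds up over the trees. We also rebuild everything whenever the number of updates since the last such rebuilding reaches half the size at that time. This keeps all bounds in terms of the current $n$. Replacing $\delta$ by $\delta/3$ completes the proof of Lemma 3.1. □

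## 4 Sampling and Cost Queries

Give each $p\in P$ an independent Poisson process of rate $g(\operatorname{dist}(p,\mathbf F))$. We call their superposition, with each arrival labeled by its point, the *cost process* of $(\mathbf F,g)$. Its labels are independent samples from $P$, drawn in proportion to cost.

**THEOREM 4.1.** *Let $\mathcal F$ be tame, and let $j$ and $\delta>0$ be constants. There is a data structure with $O(n^{1+\delta})$ space and preprocessing time, and $O(n^\delta)$ amortized update time, that does the following for any $\mathbf F\in\mathcal F^j$ and admissible $g$.*

*(a) It decides whether $\operatorname{cost}_g(P,\mathbf F)=0$. If not, it generates the first $s$ arrivals of the cost process in $O(n^\delta+s\log n)$ expected time.*

*(b) For $0<\varepsilon<1$, it estimates $\operatorname{cost}_g(P,\mathbf F)$ within $1\pm\varepsilon$, with probability at least $9/10$, in $O(n^\delta+\varepsilon^{-2}\log n)$ expected time.*

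*These guarantees hold even if the updates and queries depend on earlier answers.*

*Proof.* Apply Lemma 3.1. Put $W=\sum_Z|Z|g(b_Z)$ and $C=\operatorname{cost}_g(P,\mathbf F)$. Always $W\ge C$, and by (3.1), $W=0$ almost surely if $C=0$.

If $W>0$, generate a Poisson process of rate $W$. At each event, choose $Z$ with probability $|Z|g(b_Z)/W$, and then a uniform $p\in Z$. With an alias table this takes constant time. Reject $p$ if it is dead, and otherwise accept it with probability $g(\operatorname{dist}(p,\mathbf F))/g(b_Z)$. The accepted events form exactly the cost process. Each takes $\mathbb E[W]/C=O(\log n)$ trials in expectation, which proves (a).

The time $t_s$ of the $s$-th arrival has mean $s/C$ and variance $s/C^2$. As in [18], we output $s/t_s$. By Chebyshev's inequality, $s=O(\varepsilon^{-2})$ suffices for (b).

Given all the random choices of the trees and all earlier answers, the distribution of an answer depends only on $P$ and the query. The whole sequence of operations and answers is therefore independent of the random choices of the trees. We may condition on it, and Lemma 3.1 applies. □

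The space bound is optimal up to the factor $n^\delta$, by the example of two segments in Section 1.1.

Tameness is also necessary when dist takes values in $\{0,1\}$ and queries are accessed through distance evaluations. If such a family is not tame, its inclusion-minimal dominating subsets have unbounded size. These give points $p_0,\dots,p_n$ and shapes $F_0,\dots,F_n$ with $\operatorname{dist}(p_a,F_b)=1$ exactly when $a=b$. On $P=\{p_1,\dots,p_n\}$, distinguishing $F_0$ from the other shapes takes $\Omega(n)$ evaluations.

Lemma 3.1 has a purely combinatorial consequence as well. The case $c=1$ below concerns points and orthants, and is known with a polylogarithmic factor in place of $n^\delta$ [3].

**THEOREM 4.2.** *Let $c,j,t$ and $\delta>0$ be constants. Let $G_1,\dots,G_j$ be bipartite graphs on the same parts $P,Q$ of size $n$, none having an induced matching of $c+1$ edges. If $G_1\cap\dots\cap G_j$ contains no $K_{t,t}$, then it has $O(n^{1+\delta})$ edges.*

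*Proof.* Take the pairs $(i,y)$ with $y\in Q$ as shapes. Let $\operatorname{dist}(p,(i,y))$ be $1$ if $py\in G_i$, and $0$ otherwise. In a minimal subset of $A\subseteq P$ with the same $G_i$-neighborhood as $A$, every point has a private neighbor. Such a subset has at most $c$ points, so the family is tame, with coresets of size $jc$.

Let $g(x)=1$ for $x>0$, and query $((1,y),\dots,(j,y))$ for every $y$. The costs add up to the number $e$ of edges of the intersection. Consider the reported pairs $(y,Z)$ with $b_Z>0$, which account for all these edges. By Markov's inequality, for some tree there are $O(n^{1+\delta})$ such pairs and their sizes $|Z|$ add up to at most $C_0e\log n$, for a constant $C_0$.

Put $\zeta=1/(2C_0\log n)$. Pairs in which $y$ has fewer than $\zeta|Z|$ neighbors in $Z$ account for at most $e/2$ edges. Pairs with $|Z|<2t/\zeta$ account for $O(n^{1+\delta}\log n)$ edges. In every other pair, the neighborhood of $y$ contains at least a $(\zeta/2)^t$ fraction of the $t$-subsets of $Z$. So each $Z$ occurs in at most $t(2/\zeta)^t$ of these pairs.

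The stored arrays have total size $O(n^{1+\delta})$, and hence $e=O(n^{1+\delta}\log^tn)$. Starting from $\delta/2$ gives the claim. □

## 5 Dynamic Projective Clustering in High Dimensions

Fix $j$, $k$, an integer $\tau\ge1$, and $\varepsilon,\delta\in(0,1)$. In this section $P\subseteq\mathbb R^m$, cost means $\operatorname{cost}_g$ with $g(x)=x^\tau$, and OPT is the least cost of $j$ $k$-flats.

We maintain the structure of Theorem 4.1 for flats of dimension at most $d$, where $d$ is the constant of Lemma 5.1 below. We also keep $P$ in an array for uniform sampling.

A solution is computed from three ingredients. We first restrict the search to a flat of constant dimension. We then show how to merge solutions inside that flat. Finally, we combine merging with sampling in a recursion of constant depth.

**5.1 Dimension reduction.** Let $L_0=\{o\}$ for a uniform point $o\in P$. Obtain the flat $L_{t+1}$ by adjoining to $L_t$ a point $q\in P$ drawn in proportion to $\operatorname{dist}(q,L_t)^\tau$. If $P\subseteq L_t$, put $L_{t+1}=L_t$. Each step is one query to the data structure.

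The next lemma is a variant of the reduction of Deshpande and Varadarajan [11], and its proof uses ideas from [20, 21]. We include it because we need this particular sampling rule.

**LEMMA 5.1.** *There is a constant $d=d(j,k,\tau,\varepsilon)\ge k$ such that, with probability at least $4/5$, $L_d$ contains $j$ flats of dimension at most $k$ whose cost is at most $(1+\varepsilon)\mathrm{OPT}$.*

*Proof.* Put $k'=j(k+1)$, and take $o$ as the origin. For $t\le k'$, let $\phi_t$ be the least cost of a single flat $W\supseteq L_t$ with $\dim W\le\dim L_t+k'-t$. An optimal solution lies in a flat of dimension at most $k'$. Translating that flat to pass through $o$ shows that $\mathbb E\phi_0\le2^\tau\mathrm{OPT}$.

Let $W$ attain $\phi_t$, where $t<k'$. If $W=L_t$ or $P\subseteq L_t$, then $\phi_{t+1}\le\phi_t$. Otherwise let $q'$ be the component of the new point $q$ orthogonal to $L_t$. Let $e$ be a unit vector of $W\cap L_t^\perp$ making the least angle $\theta$ with $q'$, so that $\sin\theta=\operatorname{dist}(q,W)/\operatorname{dist}(q,L_t)$.

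The flat $(W\cap e^\perp)+\mathbb Rq'$ is a candidate for $\phi_{t+1}$. Its distance from any $p$ is at most $\operatorname{dist}(p,W)+\operatorname{dist}(p,L_t)\sin\theta$. Since $\mathbb E\sin^\tau\theta=\phi_t/\operatorname{cost}(P,L_t)$, we get $\mathbb E[\phi_{t+1}\mid L_t]\le2^\tau\phi_t$. With probability at least $9/10$, therefore,

$$C:=\operatorname{cost}(P,L_{k'})=\phi_{k'}\le10\cdot2^{\tau(k'+1)}\mathrm{OPT}.$$

Condition on $L_{k'}$. If $C=0$, projecting an optimal solution on $L_{k'}$ finishes the proof. Otherwise let $Y$ be the orthogonal complement of $L_{k'}$ in the span of $L_{k'}$ and the optimal flats. Then $\dim Y\le k'$. Write $\Pi$ for orthogonal projection and $p^t$ for the component of $p$ orthogonal to $L_t$, and put

$$e_t=\sum_{p\in P}\|\Pi_Yp^t\|^\tau.$$

The trace of $\Pi_Y\Pi_{L_t}$ lies in $[0,k']$, and adjoining $q$ increases it by $(\|\Pi_Yq^t\|/\|q^t\|)^2$. For $t\ge k'$, the ratio in parentheses is at most $1$ and its $\tau$-th power has conditional mean at least $e_t/C$. The expected increase is thus at least $(e_t/C)^2$. With probability at least $9/10$, some $t$ with $k'\le t<d$ consequently has $e_t\le C\sqrt{10k'/(d-k')}$.

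Let $\bar{\mathbf F}$ be the projection of the optimal solution on this $L_t$. If $f$ is the point of the optimal flats nearest to $p$, then

$$\operatorname{dist}(p,\bar{\mathbf F})^2\le\|\Pi_{L_t}p-f\|^2+\|p^t\|^2=\|p-f\|^2+2\langle p^t,f\rangle.$$

Since $f\in L_{k'}\oplus Y$ and $p^t\perp L_{k'}$,

$$\langle p^t,f\rangle\le\|\Pi_Yp^t\|\operatorname{dist}(f,L_{k'})\le\|\Pi_Yp^t\|\bigl(\|p-f\|+\operatorname{dist}(p,L_{k'})\bigr).$$

The Minkowski and Cauchy–Schwarz inequalities now give

$$\operatorname{cost}(P,\bar{\mathbf F})^{1/\tau}\le\mathrm{OPT}^{1/\tau}+\sqrt{2e_t^{1/\tau}\bigl(\mathrm{OPT}^{1/\tau}+C^{1/\tau}\bigr)}.$$

The lemma follows for a large enough constant $d$. □

Let $L$ be $L_d$, enlarged to dimension $k$ if necessary. From now on, a *solution* is a $j$-tuple of $k$-flats in $L$. Let $\mathbf F^*$ be a best solution, and let $V^*$ be its cost.

**5.2 Merging solutions.** We first state the merging lemma, and then the two facts from which it follows.

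**LEMMA 5.2.** *For every $\eta\in(0,1)$ there is a constant $M$ with the following property. From any solutions $\mathbf F^1,\dots,\mathbf F^M$ we can compute, in constant time, a solution $\mathbf G$ and a probability vector $\nu$ on $[M]$ with entries at most $\eta$, such that for every $p\in\mathbb R^m$,*

$$\nu\{u:\operatorname{dist}(p,\mathbf G)>(1+\eta)\operatorname{dist}(p,\mathbf F^u)\}\le\eta.$$

The idea is clearest for a sequence of real numbers that converges very rapidly. Any interval containing two of its terms nearly contains the limit. Such subsequences are familiar from geometric Ramsey theory [7]. We need a version for weighted families of intervals.

**LEMMA 5.3.** *For every $\eta\in(0,1)$ there is $\beta\in(0,\eta]$ such that the following holds. Let $\mu$ be a probability vector on $[M]$. Suppose each $T\subseteq[M]$ with $\mu(T)\ge\beta$ has a nonempty compact interval $J(T)$, and that $J(T)\subseteq J(T')$ when $T\subseteq T'$. Let $J^+(T)$ be the dilation of $J(T)$ by $1+\eta$ about its midpoint. Then there are a probability vector $\nu\le\mu/\beta$ and a number $y$ such that $\nu(T)\ge\eta$ implies $\mu(T)\ge\beta$ and $y\in J^+(T)$.*

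*Proof.* Choose an integer $\ell$ with $2^\ell\ge4/\eta^2$. Put $N=\lceil2(\ell+1)/\eta\rceil$ and $\beta=\eta^{N+1}/2$. The vector we construct will satisfy $\nu\le\mu/\eta^N$, which gives both assertions about $\mu$.

Start with $T_0=[M]$. At step $a=1,\dots,N$, consider the subsets $T\subseteq T_{a-1}$ with $\mu(T)\ge\eta\mu(T_{a-1})$. If their intervals $J^+(T)$ intersect pairwise, they have a common point $y$. We then stop, and $\nu=\mu(\cdot\mid T_{a-1})$ has the required property.

Otherwise choose two of these subsets, $T_a$ and $T'_a$, with disjoint dilated intervals. Name them so that $w_a:=|J(T_a)|\le|J(T'_a)|$. Both sets have mass at least $\eta^a$. The gap between $J(T_a)$ and $J(T'_a)$ is at least $\eta w_a$, and $w_a\le|J(T_{a-1})|/2$.

If all $N$ steps are completed, take any $y\in J(T_N)$ and put $\nu=\frac1N\sum_a\mu(\cdot\mid T'_a)$. Suppose $\nu(T)\ge\eta$. At least $\eta N/2\ge\ell+1$ indices $a$ satisfy $\mu(T\mid T'_a)\ge\eta/2$. For each of them $J(T\cap T'_a)$ is defined, so $J(T)$ meets $J(T'_a)$.

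Choose two such indices $a,b$ with $b-a\ge\ell$. Since $J(T'_b)\subseteq J(T_{b-1})\subseteq J(T_a)$, the interval $J(T)$ crosses the gap of step $a$. Thus $|J(T)|\ge\eta w_a$. It also meets $J(T_{b-1})$, which contains $y$. Its distance from $y$ is therefore at most

$$w_{b-1}\le2^{1-\ell}w_a\le\eta^2w_a/2\le\eta|J(T)|/2.\qquad□$$

For points $x_1,\dots,x_M\in\mathbb R^e$ and $T\subseteq[M]$, define the compact convex set

$$\operatorname{conv}_\lambda(T)=\Bigl\{\sum_{u\in T}\lambda_ux_u:\ \sum_{u\in T}\lambda_u=1,\ \sum_{u\in T}|\lambda_u|\le\lambda\Bigr\}.$$

**LEMMA 5.4.** *For every $e$ and $\eta\in(0,1)$ there is $\gamma>0$ such that, for any $x_1,\dots,x_M\in\mathbb R^e$ and any probability vector $\mu$, there are a probability vector $\nu\le\mu/\gamma$ and a point $x$ with $x\in\operatorname{conv}_{1+\eta}(T)$ whenever $\nu(T)\ge\eta$.*

*Proof.* We use induction on $e$, the case $e=0$ being trivial. Let $\beta\le\eta/3$ be given by Lemma 5.3 for $\eta/3$. Apply the induction hypothesis, with parameter $\beta$, to the first $e-1$ coordinates. This gives a vector $\mu'$ and a point $x'$. For $\mu'(T)\ge\beta$, the set

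$$J(T)=\{y:(x',y)\in\operatorname{conv}_{1+\beta}(T)\}$$

is a nonempty compact interval, and it is monotone in $T$. Lemma 5.3, applied to $\mu'$ and $\eta/3$, gives $\nu$ and $y$.

A point of $J^+(T)$ is an affine combination of the endpoints of $J(T)$ whose coefficients have absolute sum at most $1+\eta/3$. As $(1+\eta/3)^2\le1+\eta$, we can take $x=(x',y)$. □

*Proof of Lemma 5.2.* Put $\xi=\eta/(3j)$, and fix a fine finite net of the $k$-dimensional directions in $L$. By pigeonhole, there are directions $E_1,\dots,E_j$ in the net that suit at least a fixed fraction $\gamma_0$ of the indices $u$, in the following sense. For every $i$, the flat $F_i^u$ is the graph of an affine map $A_i^u:E_i\to E_i^\perp$ whose linear part has norm at most $\xi$. Complements are taken within $L$.

Let $\mu$ be uniform on these indices, and let $x_u$ list the coefficients of $A_1^u,\dots,A_j^u$. Lemma 5.4 with parameter $\xi$ gives $\nu$ and $x$. The entries of $\nu$ are at most $1/(\gamma\gamma_0M)$, which is at most $\eta$ for large $M$. The point $x$ describes affine maps $A_1,\dots,A_j$, whose graphs form $\mathbf G$. All these steps are exhaustive searches or linear programs of constant size.

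By Pythagoras' theorem it suffices to consider $p\in L$. Suppose the indices with $\operatorname{dist}(p,\mathbf G)>(1+\eta)\operatorname{dist}(p,\mathbf F^u)$ have mass more than $\eta$. Among them is a set $T$ of mass at least $\xi$ for which the flat nearest to $p$ has the same index $i$. Write $p=(p_1,p_2)\in E_i\oplus E_i^\perp$. Since $x\in\operatorname{conv}_{1+\xi}(T)$,

$$\operatorname{dist}(p,\mathbf G)\le\|p_2-A_ip_1\|\le(1+\xi)\max_{u\in T}\|p_2-A_i^up_1\|\le(1+\xi)\sqrt{1+\xi^2}\,\max_{u\in T}\operatorname{dist}(p,\mathbf F^u).$$

Since $(1+\xi)\sqrt{1+\xi^2}\le1+\eta$, this is a contradiction. □

**5.3 Solving the problem by sampling.** A *candidate* is a solution $\mathbf F$ together with a number $V\ge0$. Its *error region* is

$$\Omega(\mathbf F,V)=\{(p,\theta)\in P\times(0,2):\operatorname{dist}(p,\mathbf F)^\tau>\theta V\}.$$

Let vol denote total length in $P\times(0,2)$. Then

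$$\operatorname{vol}\Omega(\mathbf F,V)=\sum_{p\in P}\min\bigl(\operatorname{dist}(p,\mathbf F)^\tau/V,\,2\bigr),$$

where $0/0=0$ and $x/0=\infty$ for $x>0$. If this volume is at most some $a<2$, no term is truncated, and $\operatorname{cost}(P,\mathbf F)\le aV$. The region $\Omega^*=\Omega(\mathbf F^*,V^*)$ has volume at most $1$.

The function $\lambda\min(x^\tau/V,2)$ is admissible with $\kappa=2^\tau$. Theorem 4.1 can therefore draw a Poisson sample of any intensity $\lambda$ from an error region. We run the cost process for unit time, and give each arrival a uniform $\theta$ from its fiber.

We shrink the error region by a recursion in the spirit of Clarkson's algorithm [9]. Its depth $h$ is a constant fixed at the end. Choose a constant $\eta\in(0,1/3)$ so small that, with $\sigma=1/(1-3\eta)$,

$$\sigma^h(1+\eta)^{\tau h+3}\le1+\varepsilon.\tag{5.1}$$

Let $M$ be given by Lemma 5.2. Put $s=(2n)^{1/h}$ and $a_t=2n/s^t$, so that $a_0=2n$ and $a_h=1$. Let $z$ be a sufficiently large constant multiple of $\log(2n)$. A *test* is a finite subset of $P\times(0,2)$.

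**Solve$(t,\mathcal S)$**, where $\mathcal S$ is a list of tests:

- If $t=0$, return a candidate with the least $V$ such that $|S\cap\Omega(\mathbf F,V)|\le(1+\eta)z$ for every $S\in\mathcal S$.
- Otherwise, do the following for $u=1,\dots,M$. Let $(\mathbf F^u,V_u)$ be the result of Solve$(t-1,\mathcal S\cup\{S_1,\dots,S_{u-1}\})$. Draw a Poisson sample $S_u$ of intensity $z/a_t$ from $\Omega_u=\Omega(\mathbf F^u,V_u)$.
- After these $M$ rounds, merge $\mathbf F^1,\dots,\mathbf F^M$ into $\mathbf G$ by Lemma 5.2. Return $\mathbf G$ and $V=(1+\eta)^\tau\max_uV_u$.

The algorithm calls Solve$(h,\emptyset)$. It gives up as soon as a sample has more than $4sz$ points.

We use the following form of cylindrical algebraic decomposition [4]. Given $q$ polynomials of constant degree in a constant number of variables, one can compute in $q^{O(1)}$ operations a cylindrical decomposition into $q^{O(1)}$ sign-invariant cells, with a point in each cell.

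As in the discretization of [23], we describe each flat by a base point and an orthonormal basis in $L$. Whether $(p,\theta)\in\Omega(\mathbf F,V)$ is then decided by the signs of the $j$ polynomials $\operatorname{dist}(p,F_i)^{2\tau}-\theta^2V^2$.

The minimum in the case $t=0$ is attained. Indeed, the feasible set is nonempty and closed. For bounded $V$, a flat very far from all test points can be replaced by a fixed flat, so a minimizing sequence can be taken bounded. We find the minimum by decomposing with $V$ as the first coordinate and taking the best feasible sample point.

**LEMMA 5.5.** *With probability at least $9/10$, the algorithm does not give up, and the output $(\mathbf F,V)$ of every call Solve$(t,\mathcal S)$ satisfies:*

*(a) $V\le(1+\eta)^{\tau t}V^*$;*

*(b) $|S\cap\Omega(\mathbf F,V)|\le\sigma^t(1+\eta)z$ for every $S\in\mathcal S$;*

*(c) $\operatorname{vol}\Omega(\mathbf F,V)\le\sigma^t(1+\eta)^3a_t$.*

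*Proof.* Consider a sample $S_u$ drawn in a call with parameter $t$. Condition on the past, and suppose that all calls completed so far satisfy (a)–(c). We call $S_u$ *good* if:

1. $|S_u|\le4sz$;
2. $|S_u\cap\Omega^*|\le(1+\eta)z$;
3. every error region $\Omega$ with $|S_u\cap\Omega|\le\sigma^{t-1}(1+\eta)z$ has $\operatorname{vol}(\Omega\cap\Omega_u)\le\sigma^{t-1}(1+\eta)^3a_t$.

By (c) and (5.1), the mean of $|S_u|$ is at most $2sz$. The mean of $|S_u\cap\Omega^*|$ is at most $z$. So conditions 1 and 2 fail with probability exponentially small in $z$.

For condition 3, shrink each fiber of $\Omega$ to end at the largest multiple of $\eta/n$ that it contains, and empty it if it contains none. The resulting set $\Omega^-$ has lost volume at most $\eta$. It is determined by the signs of $O(n^2)$ polynomials, so there are only $n^{O(1)}$ such sets.

If $\Omega$ violates the volume bound in condition 3, then $\operatorname{vol}(\Omega^-\cap\Omega_u)\ge\sigma^{t-1}(1+\eta)^2a_t$, because $a_t\ge1$. The Poisson variable $|S_u\cap\Omega^-|$ then has mean at least $\sigma^{t-1}(1+\eta)^2z$. The probability that it is at most $\sigma^{t-1}(1+\eta)z$ is exponentially small in $z$.

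Only a constant number of samples are drawn. By a union bound and the choice of $z$, we may assume that all are good, provided that good samples preserve (a)–(c). We verify this by induction on the order in which calls finish.

For $t=0$, condition 2 makes $(\mathbf F^*,V^*)$ feasible, which gives (a). Property (b) holds by construction, and (c) holds because $a_0=2n$.

For $t\ge1$, let $\Omega$ be the error region of the output. Property (a) is immediate. By Lemma 5.2 and the choice of $V$, each element of $\Omega$ lies in $\Omega_u$ for a set of indices $u$ of $\nu$-mass at least $1-\eta$. Also $(1-\eta)^2-\sum_u\nu_u^2\ge1-3\eta$. Therefore

$$\mathbf 1_\Omega\le\sigma\sum_u\nu_u\mathbf 1_{\Omega_u},\qquad \mathbf 1_\Omega\le\sigma\sum_{u\ne v}\nu_u\nu_v\mathbf 1_{\Omega_u\cap\Omega_v}.\tag{5.2}$$

Summing the first inequality over a test in $\mathcal S$ gives (b). For $u<v$, the sample $S_u$ was a test in the call that produced $\Omega_v$. Property (b) of that call and condition 3 give

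$$\operatorname{vol}(\Omega_u\cap\Omega_v)\le\sigma^{t-1}(1+\eta)^3a_t.$$

Integrating the second inequality of (5.2) gives (c). □

For $t=h$, the volume in (c) is less than $2$. Properties (a) and (c), together with (5.1), show that the output has cost at most $(1+\varepsilon)V^*$.

It remains to bound the time. There are $O(1)$ calls. Drawing a sample and projecting it on $L$ takes $O(m(n^\delta+sz\log n))$ expected time. A call with $t=0$ takes $O((sz)^{c_1})$ time. The exponent $c_1\ge1$ depends on $j,k,\tau,d$, but not on $h$ or $\eta$. Choosing $h>2c_1/\delta$ makes the total $O(mn^\delta)$.

Combining this with Lemma 5.1, and replacing $\varepsilon$ by $\varepsilon/3$, gives our second main result.

**THEOREM 5.1.** *Let $j,k$, the integer $\tau\ge1$, and $\varepsilon,\delta>0$ be constants. A set $P$ of $n$ arbitrary points in $\mathbb R^m$ can be maintained in $O(mn+n^{1+\delta})$ space, with $O(mn^\delta)$ amortized time per insertion or deletion. At any moment we can compute, in $O(mn^\delta)$ expected time, a tuple $\mathbf F$ of $j$ $k$-flats such that, with probability at least $2/3$,*

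$$\sum_{p\in P}\operatorname{dist}(p,\mathbf F)^\tau\le(1+\varepsilon)\,\mathrm{OPT}.$$

*The updates may depend on earlier outputs. The hidden constants depend neither on $m$ nor on the coordinates.*

## 6 Conclusions

We end with some limitations and open questions.

- The hidden constants are very large, and we have not tried to reduce them. For static, polynomially bounded integer inputs, the algorithm of [23] has a better dependence on $n$. Can our factors $n^\delta$ be made polylogarithmic?
- Lemma 3.1 needs coresets of constant size, while the connection in [23] also tolerates polylogarithmic size. We do not know whether Theorem 4.1 holds under that weaker hypothesis.
- Cost queries can be answered for every tame family, but our optimization algorithm uses Lemma 5.2, which we proved only for flats. Which tame families admit a similar way of merging solutions?
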